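# Global Convergence of Contrastive Divergence in Gaussian Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contrastive divergence (CD) in linear stochastic networks was known to find maximum likelihood (ML) solutions when the first moment of the state is at equilibrium, and it was thought liable to diverge otherwise. This letter removes the first-moment condition for convergence. In a fully connected network with fixed biases, CD is exactly mirror descent on a strictly convex function. It converges exponentially fast to a unique limit for every running time, initial state distribution, nondegenerate target, and starting weight matrix. We determine when this limit is an ML solution, and we prove convergence for sampled updates and for simultaneous learning of weights and biases. For sparse networks, the guarantee holds if and only if the connectivity graph is a disjoint union of cliques.

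## 1 Introduction

CD replaces the equilibrium statistics in the likelihood gradient with statistics from a short run of the network (Hinton, 2002). The resulting update is biased (Williams & Agakov, 2002) and need not be a gradient (Sutskever & Tieleman, 2010). Movellan (2008) studied it in Gaussian diffusions. He concluded that CD and ML agree when the first moment is at equilibrium or matches that of the target, and that CD may otherwise reach a different solution or diverge. His calculations treat the initial covariance and the weight matrix as commuting.

Later convergence theorems for exponential families (Jiang, Wu, Jin, & Wong, 2018; Glaser, Huang, & Gretton, 2024) assume a correct model, a compact parameter set, and sufficiently long chains started at the data. For short chains with other initial distributions, Nijkamp, Hill, Zhu, and Wu (2019) and Agoritsas, Catania, Decelle, and Seoane (2023) show that learning matches moments, provided that it converges. The latter also analyze the eigenvalue dynamics of the Gaussian model with the eigenvectors held fixed. Here we prove global convergence in Gaussian diffusions with none of these assumptions.

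The network is the process in $\mathcal R^n$ given by

$$dX_t=\theta(\gamma-X_t)\,dt+\sqrt{2\tau}\,dB_t, \tag{1.1}$$

with symmetric weights $\theta$, biases $\gamma$, and noise level $\tau>0$. The initial state $X_0$ has mean $\mu_0$ and covariance $\sigma_0\succeq0$. We fix any running time $t>0$. The mean and covariance of $X_t$ are

$$\mu_t=\gamma+e^{-t\theta}(\mu_0-\gamma),\qquad \sigma_t=g(\theta)+e^{-t\theta}\sigma_0e^{-t\theta}, \tag{1.2}$$

where $g(x)\stackrel{\rm def}{=}2\tau\int_0^te^{-2ux}du$. The target $\xi$ is any random vector with mean $m$ and covariance $S\succ0$. We take $X_0$ to be Gaussian whenever finite-time likelihoods are involved.

## 2 ML and CD

In this section $\gamma$ is fixed. The second moments about $\gamma$ of $X_0$, $\xi$, and $X_t$ are, respectively,

$$C=\sigma_0+(\mu_0-\gamma)(\mu_0-\gamma)',\qquad M=S+(m-\gamma)(m-\gamma)',$$

$$F(\theta)=g(\theta)+e^{-t\theta}Ce^{-t\theta}.$$

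For symmetric weights, the CD statistic is

$$H(\theta)=\frac1{2\tau}\big(F(\theta)-M\big), \tag{2.1}$$

the symmetric part of equation 2.9 in Movellan (2008).

The law of $X_t$ is defined for all symmetric $\theta$, but one may want to keep $\theta$ positive definite. To cover both options, we fix a *floor* $\varepsilon\in[-\infty,\infty)$ and project the update onto $K=\{\theta\succeq\varepsilon I\}$. With a dot denoting the derivative in learning time $s$, the rule is

$$\dot\theta=H(\theta)+\Lambda,\qquad \Lambda\in N(\theta)\stackrel{\rm def}{=}\{\Lambda\succeq0:\Lambda\theta=\varepsilon\Lambda\}. \tag{2.2}$$

The reaction $\Lambda$ vanishes in the interior of $K$. For $\varepsilon=-\infty$ we set $N(\theta)=\{0\}$, which gives plain CD.

**2.1 An Objective Function for CD.** With $\xi$ and $X_0$ independent and $\operatorname{Shi}(x)=\int_0^x u^{-1}\sinh u\,du$, define

$$\Phi\stackrel{\rm def}{=}\mathbb E\big|e^{t\theta/2}(\xi-\gamma)-e^{-t\theta/2}(X_0-\gamma)\big|^2-2\tau t\operatorname{tr}\operatorname{Shi}(t\theta). \tag{2.3}$$

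The first term runs the noiseless network forward from $X_0$ and backward from $\xi$, and measures the gap at time $t/2$. As a function of $W\stackrel{\rm def}{=}e^{t\theta}$, the objective $\Phi$ is strictly convex, and plain CD is

$$\boxed{\frac{d}{ds}\log W=-\frac{t}{2\tau}\nabla_W\Phi} \tag{2.4}$$

(see the appendix, lemmas 2 and 3). This is mirror descent (Nemirovski & Yudin, 1983), in the form known as matrix exponentiated gradient (Tsuda, Rätsch, & Warmuth, 2005). Its standard measure of progress toward a point $\theta_*$ is the von Neumann divergence

$$V(\theta)\stackrel{\rm def}{=}\operatorname{tr}\big[e^{t\theta}-e^{t\theta_*}-te^{t\theta_*}(\theta-\theta_*)\big]. \tag{2.5}$$

Our main result (theorem 1) is that rule 2.2 always has exactly one rest point $\theta_*$, and every trajectory satisfies

$$\boxed{V(\theta(s))\le e^{-\rho s}\,V(\theta(0)),\qquad \rho\stackrel{\rm def}{=}\int_0^tu\,e^{-2u\lambda_*}du,} \tag{2.6}$$

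where $\lambda_*$ is the largest eigenvalue of $\theta_*$. The rate does not depend on the dimension or the starting point. As a function of $t$ and $\lambda_*$, it is optimal within a factor of 4 (remark 1). With one example and one network run per update, the mean squared error after $k$ updates is $O(1/k)$ (theorem 2).

**2.2 Comparison with ML.** Let $\mathrm{ML}_t$ and $\mathrm{ML}_\infty$ denote ML for the time-$t$ and equilibrium distributions. Suppose the floor is absent or inactive, so that $F(\theta_*)=M$. Theorem 3 gives the following cases.

- **Case 1:** $\mu_0=\gamma$ or $\mu_t(\theta_*)=m$. These are Movellan's conditions. The limit is the unique global $\mathrm{ML}_t$ solution, whether or not the matrices commute.
- **Case 2:** Neither condition holds. CD still converges. Outside a null set of matrices $M$, its limit is not even a stationary point of $\mathrm{ML}_t$.
- **Case 3:** $C=M$. This is necessary and sufficient for the limit to be the $\mathrm{ML}_\infty$ solution. It holds for every $\gamma$ if the network is started at the data.

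**2.3 Summary of Results.** The first moment influences where CD converges, but not whether it converges. A large offset $\mu_0-\gamma$ cannot cause divergence. By equation A.7, it raises $\lambda_*$ at most logarithmically, so it costs at most a squared logarithm in $\rho$.

## 3 Learning the Equilibrium Means

Movellan (2008) adapted the biases with the weights held fixed. We run both CD rules at once:

$$\dot\theta=H(\theta,\gamma)+\Lambda,\quad\Lambda\in N(\theta),\qquad \dot\gamma=\frac1\tau\theta\,(m-\mu_t). \tag{3.1}$$

The function $\Phi$ decreases along this flow too. For every positive floor, all trajectories converge exponentially fast to one point, at which $\mu_t=m$ (theorem 4). If the network can match the mean and covariance of the target, this point is the $\mathrm{ML}_t$ solution, whatever the initial mean. Without a positive floor, the biases can escape to infinity (remark 2).

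## 4 The Partially Connected Case

Let $G$ be a graph on the units, and let $\mathcal S_G$ be the space of symmetric matrices whose off-diagonal entries vanish outside its edges. With $\Pi$ the orthogonal projection onto $\mathcal S_G$, fixed biases, and no floor, CD becomes

$$\dot\theta=\Pi H(\theta),\qquad\theta\in\mathcal S_G. \tag{4.1}$$

This rule converges globally if $G$ is a disjoint union of cliques, or if $C$ is a multiple of $I$. On every other graph, there are an initial distribution and an exactly representable target for which almost every trajectory fails to converge to the ML solution (theorem 5).

The first moment thus affects stability through the anisotropy of $C$. White noise centered at $\gamma$ is safe on every graph. Displacing its mean adds a rank-one term to $C$, which can destabilize a sparse network. Adding the same term to $\sigma_0$ does so too, with the first moment at equilibrium.

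## 5 The Partially Observable Case

Following Movellan (2008), hidden units can be handled by expectation maximization, with CD performing the M step. Take a fully connected network with Gaussian $X_0$, $\mu_0=\gamma$, and no floor.

The E step completes $\xi$ with hidden states drawn from their conditional law at time $t$. This law is nondegenerate, so the completed target has positive definite covariance. By theorem 1, CD converges and matches its second moment about $\gamma$. The observable marginal is then the ML Gaussian with the prescribed mean. One cycle therefore reaches a global maximum of the observable likelihood.

## 6 Conclusion

In fully connected Gaussian diffusions, CD exactly minimizes an objective, however short the run. The objective differs from the likelihood, and it is convex in $e^{t\theta}$. This accounts both for the convergence of CD and for its possible disagreement with ML. The failures we found come from adaptive biases combined with nearly singular weights, and from missing connections combined with anisotropic initial states. A positive floor prevents the first. Starting from white noise centered at the biases prevents the second.

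## Appendix: Derivations

**A.1 Notational Conventions.** For symmetric matrices, $\langle a,b\rangle=\operatorname{tr}(ab)$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and

$$W_*=e^{t\theta_*},\qquad r=m-\mu_t,\qquad v=\mu_t-\gamma.$$

We use two published results.

- *Golden–Thompson inequality.* For symmetric $a,b$, $\operatorname{tr}e^{a+b}\le\operatorname{tr}(e^ae^b)$ (Bhatia, 1997, chap. IX).
- *Projected flows.* Let $K$ be closed and convex with normal cone $N_K$, and let $f$ be Lipschitz. From each point of $K$ there is a unique locally Lipschitz path satisfying $\dot x\in f(x)-N_K(x)$ almost everywhere (Brézis, 1973, chap. III).

In our case $N_K=-N$. By truncating the vector field, solutions of equations 2.2 and 3.1 exist for as long as they remain bounded.

If $\theta$ and $\theta_*$ have orthonormal eigenpairs $(x_i,p_i)$ and $(y_j,q_j)$, then for scalar functions $f,h$,

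$$\operatorname{tr}[f(\theta)h(\theta_*)]=\sum_{i,j}\omega_{ij}f(x_i)h(y_j),\qquad\omega_{ij}=(p_i'q_j)^2. \tag{A.1}$$

The rows and columns of $\omega$ sum to 1. This is the usual device behind Klein's inequality. In lemmas 1 and 2, $\theta_*$ is an arbitrary symmetric matrix, and $V$ and $\rho$ are defined from it.

**Lemma 1.** *The function $V$ has compact sublevel sets and gradient $t(W-W_*)$. Moreover:*

*(a) If the spectra of $\theta$ and $\theta_*$ lie in $[a,b]$, then*
$$\tfrac12t^2e^{ta}|\theta-\theta_*|^2\le V(\theta)\le\tfrac12t^2e^{tb}|\theta-\theta_*|^2.$$

*(b) $\operatorname{tr}W\le2V(\theta)+2\operatorname{tr}W_*$.*

*(c) If $\theta_*\in K$, replacing each eigenvalue $x_i$ of $\theta$ by $\max(x_i,\varepsilon)$ does not increase $V$.*

**Proof.** The gradient is immediate. By equation A.1, $V=\sum\omega_{ij}\psi(x_i,y_j)$, where

$$\psi(x,y)=e^{ty}(e^d-1-d),\qquad d=t(x-y).$$

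Hence $V\ge\min_j\psi(x_i,y_j)$ for each $i$, and this tends to infinity with $|x_i|$. Part (a) follows from Taylor's theorem and $|\theta-\theta_*|^2=\sum\omega_{ij}(x_i-y_j)^2$. Part (b) follows from $2d\le e^d$. Part (c) holds because $\psi(x,y)$ decreases in $x$ for $x\le y$. ∎

**Lemma 2.** *For all symmetric $\theta$ and $\theta_*$,*

$$t\,\langle W-W_*,\,H(\theta)-H(\theta_*)\rangle\le-\rho V(\theta). \tag{A.2}$$

**Proof.** We treat the two terms of $F$ separately. With $D=W^{-1}-W_*^{-1}$, expanding both sides shows that

$$\langle W-W_*,\,W^{-1}CW^{-1}-W_*^{-1}CW_*^{-1}\rangle=-\operatorname{tr}\big[CD(W+W_*)D\big]\le0.$$

For the term $g(\theta)$ we need the inequality

$$(e^d-1)(1-e^{-2ad})\ge a(e^d-1-d),\qquad a\in[0,1],\ d\in\mathcal R. \tag{A.3}$$

If $d\ge0$, concavity gives $1-e^{-2ad}\ge1-e^{-ad}\ge a(1-e^{-d})$, and

$$(e^d-1)(1-e^{-d})=e^d-2+e^{-d}\ge e^d-1-d.$$

If $d<0$, the left side of equation A.3 is at least $ad(e^d-1)$. This is at least the right side because $e^d(1-d)\le1$.

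Now take $d=t(x-y)$, $a=u/t$, and $y\le\lambda_*$. Then

$$\frac t{2\tau}(e^{tx}-e^{ty})\big(g(y)-g(x)\big)=te^{ty}\int_0^te^{-2uy}(e^d-1)(1-e^{-2ud/t})\,du\ge\rho\,\psi(x,y).$$

Summing with the weights $\omega_{ij}$ completes the proof. ∎

**Lemma 3.** *For fixed $\gamma$, $\nabla_W\Phi=-2\tau H$, and $\Phi$ is strictly convex in $W\succ0$. Also $\Phi\to\infty$ as $|\theta|\to\infty$.*

**Proof.** Expanding equation 2.3 gives

$$\Phi=\operatorname{tr}(CW^{-1})+\operatorname{tr}(MW)-2\tau t\operatorname{tr}\operatorname{Shi}(\log W)-2(m-\gamma)'(\mu_0-\gamma). \tag{A.4}$$

(The first two terms are familiar from Gaussian optimal transport; see Bhatia, Jain, & Lim, 2019.) At $w=e^{tx}$, the derivative of $2\tau t\operatorname{Shi}(\log w)$ is $\tau(1-e^{-2tx})/x=g(x)$. Hence

$$\nabla_W\Phi=-W^{-1}CW^{-1}+M-g(\theta)=-2\tau H.$$

By lemma 2 this gradient is strictly monotone, so $\Phi$ is strictly convex.

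Let $m_0>0$ be the least eigenvalue of $M$. Up to a constant, $\Phi$ is at least $\sum_i[m_0e^{tx_i}-2\tau t\operatorname{Shi}(tx_i)]$. The function $\operatorname{Shi}$ is odd, and as $x\to+\infty$ it tends to infinity and is $o(e^x)$. So each summand tends to $+\infty$ as $x_i\to\pm\infty$. ∎

**Theorem 1.** *Let $t,\tau>0$, $C\succeq0$, $M\succ0$, and $\varepsilon\in[-\infty,\infty)$. Rule 2.2 has a unique rest point $\theta_*$, the minimizer of $\Phi$ on $K$. Every solution exists for all $s\ge0$, satisfies equation 2.6, and converges exponentially fast to $\theta_*$. If $\varepsilon=-\infty$ or $M\preceq F(\varepsilon I)$, then $F(\theta_*)=M$.*

**Proof.** For $\theta,\tilde\theta\in K$ and $\Lambda\in N(\theta)$,

$$\langle\Lambda,e^{t\tilde\theta}-e^{t\theta}\rangle=\langle\Lambda,e^{t\tilde\theta}-e^{t\varepsilon}I\rangle\ge0. \tag{A.5}$$

By lemma 3, $\Phi$ has a minimizer $\theta_*$ on $K$. Put $\Lambda_*=-H(\theta_*)$. If there is no floor, $\Lambda_*=0$. Otherwise optimality gives $\langle\Lambda_*,W-W_*\rangle\ge0$ for all $W\succeq e^{t\varepsilon}I$. This forces $\Lambda_*\succeq0$ and $\Lambda_*(W_*-e^{t\varepsilon}I)=0$. In both cases $\Lambda_*\in N(\theta_*)$, so $\theta_*$ is a rest point.

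For any $\theta\in K$ and $\Lambda\in N(\theta)$, equations A.2 and A.5 give

$$\langle\nabla V,\,H(\theta)+\Lambda\rangle\le-\rho V-t\langle\Lambda_*,W-W_*\rangle\le-\rho V. \tag{A.6}$$

Thus $\dot V\le-\rho V$. By lemma 1, solutions are bounded, exist for all time, and converge exponentially fast to $\theta_*$. In particular, there is no other rest point.

Finally, suppose $M\preceq F(\varepsilon I)$. Since $\Lambda_*\theta_*=\theta_*\Lambda_*=\varepsilon\Lambda_*$,

$$2\tau|\Lambda_*|^2=\langle\Lambda_*,M-F(\theta_*)\rangle=\langle\Lambda_*,M-F(\varepsilon I)\rangle\le0.\qquad∎$$

**Remark 1.** Suppose $\lambda_*>\max(\varepsilon,0)$, with unit eigenvector $q$. Then $\Lambda_*q=0$, so $m_0\le q'F(\theta_*)q\le\tau/\lambda_*+e^{-2t\lambda_*}\|C\|$. In all cases, therefore,

$$\lambda_*\le\bar\lambda\stackrel{\rm def}{=}\max\Big\{\varepsilon,\ \frac{2\tau}{m_0},\ \frac1{2t}\log\frac{2\|C\|}{m_0}\Big\},\qquad\rho\ge\frac{\min(t,1/\bar\lambda)^2}{2e^2}. \tag{A.7}$$

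For $n=1$, $C=0$, and no floor, the derivative of $H$ at $\theta_*$ is $-2\rho$. Then $V$ decays asymptotically at rate $4\rho$, so the rate in equation 2.6 cannot be improved by more than a factor of 4.

**Theorem 2.** *Let $\varepsilon$ be finite, $\mathbb E|\xi|^4<\infty$, and $\mathbb Ee^{a|X_0|^2}<\infty$ for some $a>0$. At step $k$, draw a fresh $\xi$ and a fresh run of the network with weights $\theta_k$, with $X_0$ either independent of $\xi$ or equal to it. Put $Y=X_t-\gamma$, $Z=\xi-\gamma$, and*

$$\theta_{k+1}=\operatorname{clip}(\theta_k+\eta_k\hat H),\qquad\hat H=\frac{YY'-ZZ'}{2\tau},\qquad\eta_k=\frac4{\rho(k+k_0)},$$

*where clip is the operation in lemma 1(c). If $k_0$ is large enough, then from every $\theta_0\in K$ we have $\theta_k\to\theta_*$ almost surely and $\mathbb E|\theta_k-\theta_*|^2=O(1/k)$.*

**Proof.** Uniformly on $K$,

$$|Y|\le e^{-t\varepsilon}|X_0-\gamma|+g(\varepsilon)^{1/2}|\zeta|,$$

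with $\zeta$ an independent standard Gaussian vector. Since $\hat H\preceq|Y|^2I/2\tau$, Taylor's theorem applied to the eigenvalues gives

$$e^{t\eta\hat H}\preceq I+t\eta\hat H+\tfrac12t^2\eta^2e^{t\eta|Y|^2/2\tau}\|\hat H\|^2I.$$

By the moment assumptions, $\mathbb Ee^{t\eta\hat H}\preceq I+t\eta H+c_1\eta^2I$ for all small $\eta$, uniformly on $K$.

As in Tsuda et al. (2005), we apply the Golden–Thompson inequality. Write $V_k=V(\theta_k)$. Using also lemma 1(c), and then equation A.6 and lemma 1(b),

$$\mathbb E[V_{k+1}\mid\theta_k]\le V_k+\eta_k\langle\nabla V,H\rangle+c_1\eta_k^2\operatorname{tr}e^{t\theta_k}\le(1-\rho\eta_k+2c_1\eta_k^2)V_k+2c_1\eta_k^2\operatorname{tr}W_*.$$

For large $k_0\ge2$ and $j=k+k_0$, the right side is at most $(1-2/j)V_k+c_2/j^2$. Induction gives $\mathbb EV_k\le\max(k_0V_0,c_2)/j$.

The process $V_k+c_2\sum_{i\ge j}i^{-2}$ is a nonnegative supermartingale. So $V_k$ converges almost surely, and its limit is zero by Fatou's lemma. Both claims now follow from $V_k\ge\frac12t^2e^{t\varepsilon}|\theta_k-\theta_*|^2$. ∎

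**Theorem 3.** *Fix $\mu_0,\sigma_0,\gamma,t,\tau$, and let $\theta_*$ be the unique solution of $F(\theta_*)=M$.*

*(a) If $\mu_0=\gamma$ or $\mu_t(\theta_*)=m$, then $\theta_*$ is the unique maximizer of the time-$t$ likelihood.*

*(b) If $\mu_0\ne\gamma$, then for all $M$ outside a Lebesgue null set, $\theta_*$ is a stationary point of that likelihood only if $\mu_t(\theta_*)=m$.*

*(c) The matrix $\theta_*$ equals the $\mathrm{ML}_\infty$ solution $\tau M^{-1}$ if and only if $C=M$.*

**Proof.** Up to a constant, the expected log likelihood is

$$L=-\tfrac12\log\det\sigma_t-\tfrac12\operatorname{tr}\big[\sigma_t^{-1}(S+rr')\big].$$

(a) If $\mu_0=\gamma$, then $\sigma_t=F(\theta)$ and $S+rr'=M$, so $L$ is maximal exactly when $F(\theta)=M$. If $\mu_t(\theta_*)=m$, then $\sigma_t(\theta_*)=S$, which gives the unique optimum among all Gaussians. Any other maximizer has these same moments and hence solves $F(\theta)=M$.

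(b) At $\theta_*$ we have $\sigma_t+vv'=S+(r+v)(r+v)'$, so $S+rr'-\sigma_t=-rv'-vr'$. The differential of $L$ in a symmetric direction $\Delta$ is therefore

$$dL=\tfrac12\operatorname{tr}\big[\sigma_t^{-1}(S+rr'-\sigma_t)\sigma_t^{-1}d\sigma_t\big]+r'\sigma_t^{-1}dv=r'\sigma_t^{-1}T_{\theta_*}(\Delta),$$

where $T_\theta(\Delta)=dv-d\sigma_t\,\sigma_t^{-1}v$. If $T_{\theta_*}$ maps onto $\mathcal R^n$, stationarity forces $r=0$.

At $\theta=\lambda I$,

$$T_\theta(\Delta)=-e^{-t\lambda}(t\Delta+d\sigma_t\,\sigma_t^{-1})(\mu_0-\gamma),\qquad\|d\sigma_t\,\sigma_t^{-1}\|\le\frac{\tau\lambda^{-2}+2te^{-2t\lambda}\|\sigma_0\|}{g(\lambda)}\|\Delta\|$$

for $\lambda>0$. The fraction tends to zero as $\lambda\to\infty$, and $\Delta\mapsto\Delta(\mu_0-\gamma)$ is onto. So $T_{\lambda I}$ is onto for large $\lambda$.

Some maximal minor of $T_\theta$ is thus a nonzero analytic function of $\theta$. Its zero set is null, and so is the image of that set under the smooth map $F$. Neither set depends on the target.

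(c) At $\theta=\tau M^{-1}$ we have $F(\theta)-M=e^{-t\theta}(C-M)e^{-t\theta}$. ∎

**Theorem 4.** *Let $\varepsilon>0$. Let $\theta_*$ be the rest point in theorem 1 with $(C,M)$ replaced by $(\sigma_0,S)$, and put $\gamma_*=(I-W_*^{-1})^{-1}(m-W_*^{-1}\mu_0)$. Every solution of equation 3.1 converges exponentially fast to $(\theta_*,\gamma_*)$.*

*If some parameters in $K\times\mathcal R^n$ give $(\mu_t,\sigma_t)=(m,S)$, this limit is the unique $\mathrm{ML}_t$ solution. Such parameters exist for all small $\varepsilon$ if $S\prec\sigma_0+2\tau tI$.*

**Proof.** Equations 2.1 and 2.3 can be written as

$$H=H_0(\theta)-\frac{rr'+rv'+vr'}{2\tau},\qquad\Phi=\Phi_0(\theta)+r'Wr.$$

Here $H_0=(\sigma_t-S)/2\tau$, and $\Phi_0$ consists of the first three terms of equation A.4 with $(\sigma_0,S)$ in place of $(C,M)$. The preceding results apply to $H_0$ and $\Phi_0$. With $\Phi_*=\Phi_0(\theta_*)$, we have $\Phi-\Phi_*\ge|r|^2$.

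*Descent.* By equation A.5, the function $\tilde s\mapsto\langle\Lambda(s),W(\tilde s)\rangle$ is minimal at $\tilde s=s$. Hence $\langle\Lambda,\dot W\rangle=0$ almost everywhere. Equation A.1, applied to difference quotients, gives $\langle\dot\theta,\dot W\rangle\ge t|\dot\theta|^2$ while $\theta\succeq0$. Since $\nabla_\gamma\Phi=-2(W-I)r$,

$$\dot\Phi=-2\tau\langle\dot\theta-\Lambda,\dot W\rangle-\frac2\tau r'(W-I)\theta r\le-2\tau t|\dot\theta|^2-\frac2\tau r'(W-I)\theta r. \tag{A.8}$$

In particular, $\dot\Phi\le-c_1|r|^2$ with $c_1=2\varepsilon(e^{t\varepsilon}-1)/\tau$.

*Boundedness.* Since $\Phi$ does not increase, lemma 3 bounds $\theta$ and $r$. The floor then bounds

$$\gamma=(I-W^{-1})^{-1}(m-W^{-1}\mu_0-r). \tag{A.9}$$

The solution thus exists for all time and stays in a compact set. The constants below may depend on this set.

*Rate.* Put $P=\langle\Lambda_*,W-W_*\rangle\ge0$, where $\Lambda_*=-H_0(\theta_*)$. Equation A.6 for $H_0$, lemma 1(a), and Young's inequality give

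$$\dot V\le-\rho V-tP+c_2V^{1/2}|r|\le-\tfrac12\rho V-tP+c_3|r|^2.$$

The gradient of $\Phi_0$ at $W_*$ is $2\tau\Lambda_*$. Taylor's theorem in $W$ therefore gives

$$\Phi-\Phi_*\le2\tau P+c_4(V+|r|^2).$$

Let $U=V+c_1^{-1}(c_3+1)(\Phi-\Phi_*)$. Then

$$\dot U\le-\big(\tfrac12\rho V+tP+|r|^2\big)\le-c_5U$$

for some $c_5>0$. So $\theta-\theta_*$ and $r$ decay exponentially, and by equation A.9 so does $\gamma-\gamma_*$.

*The limit.* If parameters matching both moments exist, they are exactly the likelihood maximizers. Each is a rest point and hence equals the limit. If $S\prec\sigma_0+2\tau tI$, then $S\preceq g(\varepsilon)I+e^{-2t\varepsilon}\sigma_0$ for small $\varepsilon$, and theorem 1 gives $\sigma_t(\theta_*)=S$. ∎

**Remark 2.** The positive floor is needed. Let $n=1$, $\varepsilon\le0$, $m\ne\mu_0$, and $S\ge\sigma_0+2\tau t$. On the line $\theta=0$, $\Phi$ has the constant value $\sigma_0+S+(m-\mu_0)^2$. Start at a small $\theta>0$ with $r=0$, where $\Phi$ is lower than this.

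By equation A.8, $\theta$ stays positive and bounded. The solution exists for all time, since $\dot\gamma$ is affine in $\gamma$ with bounded coefficients. Any finite limit point has $\theta>0$, and $\Phi$ is constant along its orbit. Equation A.8 then forces $r=0$ and $\sigma_t=S$. But $\sigma_t<\sigma_0+2\tau t$ for $\theta>0$. Hence $|\gamma|\to\infty$.

**Theorem 5.** *Fix $t,\tau,\gamma$ and a graph $G$.*

*(a) If $G$ is a disjoint union of cliques, or $C$ is a multiple of $I$, then for every target all solutions of equation 4.1 converge to a unique rest point.*

*(b) If $G$ is not a disjoint union of cliques, there are a positive definite $\theta_*\in\mathcal S_G$ and a Gaussian initial distribution with the following property. When $\xi$ has the law of $X_t$ under $\theta_*$, the starting points whose trajectories converge to the unique $\mathrm{ML}_t$ solution $\theta_*$ form a null set in $\mathcal S_G$. The initial distribution can be chosen with $\mu_0=\gamma$, or alternatively with $\sigma_0=I$.*

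**Proof.** (a) For a union of cliques, the rule splits into independent blocks, and theorem 1 applies to each.

If $C=aI$, then $F(\theta)=f(\theta)$ for the strictly decreasing function $f(x)=g(x)+ae^{-2tx}$. Let $h$ be an antiderivative of $f$. Then $-2\tau H$ is the gradient of $\operatorname{tr}(M\theta)-\operatorname{tr}h(\theta)$, which is strictly convex by equation A.1. It has a minimizer by theorem 1, and therefore has compact sublevel sets. Its gradient flow on $\mathcal S_G$ converges to its unique minimizer on that subspace.

(b) The graph contains an induced path, which we label 1–2–3. Put

$$\Theta=\begin{pmatrix}1&-1&0\\-1&2&-1\\0&-1&1\end{pmatrix}\oplus3I_{n-3},\qquad z=\frac{(1,1,1,0,\dots,0)'}{\sqrt3},\qquad y=\frac{(1,-2,1,0,\dots,0)'}{\sqrt6}.$$

Then $\Theta z=0$, $\Theta y=3y$, and $\Theta\succeq I$ on $z^\perp$. For $\beta,R>0$, choose

$$t\theta_*=I+\beta\Theta,\qquad\delta=e^{-3\beta/2},\qquad c=\delta z+y,\qquad C=I+Rcc'.$$

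This $C$ arises from $(\mu_0,\sigma_0)=(\gamma,C)$ and also from $(\gamma+\sqrt R\,c,\,I)$. For the stated target, $\theta_*$ is a rest point, and it is the unique $\mathrm{ML}_t$ solution by theorem 3(a).

Let $\{\Delta_\alpha\}$ be an orthonormal basis of $\mathcal S_G$. The derivative of $e^{-t\theta}$ at $\theta_*$ in direction $\Delta$ is $-te^{-1}J(\Delta)$, where

$$J(\Delta)=\int_0^1e^{-(1-u)\beta\Theta}\Delta\,e^{-u\beta\Theta}du.$$

The trace of the Jacobian of $\Pi H$ at $\theta_*$ is therefore

$$d_0-\frac{Rt}{\tau e^2}\,Q,\qquad Q=\sum_\alpha(\Delta_\alpha e^{-\beta\Theta}c)'J(\Delta_\alpha)c, \tag{A.10}$$

where $d_0$ does not depend on $R$. As $\beta\to\infty$,

$$e^{-\beta\Theta}c=\delta z+\delta^2y,\qquad J(\Delta)c=\frac{zz'\Delta y}{3\beta}+O(e^{-\beta}).$$

Also $\sum_\alpha(z'\Delta_\alpha z)\Delta_\alpha=\Pi(zz')$, which is $zz'$ with its $(1,3)$ and $(3,1)$ entries set to zero. Since $z'y=0$,

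$$\frac Q\delta=\frac{z'\Pi(zz')y}{3\beta}+O(e^{-\beta})=-\frac{\sqrt2}{27\beta}+O(e^{-\beta}).$$

Fix $\beta$ so that $Q<0$. Then fix $R$ so that the trace in equation A.10 is positive.

By continuity, the trace exceeds some $a>0$ on a closed ball around $\theta_*$. Let $\Omega$ be the compact set of points whose forward orbits stay in this ball, and let $\varphi_s$ be the flow. Since $\varphi_1(\Omega)\subseteq\Omega$, Liouville's formula gives $\operatorname{vol}\Omega\ge e^a\operatorname{vol}\Omega$. So $\Omega$ is null.

Every point whose trajectory converges to $\theta_*$ lies in $\varphi_k^{-1}(\Omega)$ for some integer $k\ge0$. Each of these sets is null, because $\varphi_k$ is a diffeomorphism from its open domain onto its image. ∎
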